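# AN ASYMPTOTIC SCHEME FOR ISOTONIC REGRESSION IN SEVERAL VARIABLES UNDER LONG RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Limit distributions are derived for the least squares projection of a random function on the coordinatewise increasing functions of $k$ variables, at interior points where the target function is continuously differentiable with positive partial derivatives. The rescaled noise is assumed to converge, uniformly over upper sets, to a stationary limit, and to satisfy a maximal inequality. For regression on a grid with stationary errors, these conditions follow from a limit theorem and a moment bound for block sums, provided the variance of the mean over a cube of side $\ell$ is regularly varying with index $-\alpha$, $0<\alpha<2$. This includes subordinated Gaussian fields of any Hermite rank with enough moments, and for $k=2$ their whole long range dependent regime. Under an ergodicity and nondegeneracy condition, and for a Lipschitz gradient, we obtain confidence intervals with asymptotically exact coverage that use no knowledge of the dependence. Independent errors in dimension $k\ge2$ are covered only after kernel smoothing.

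**1. Introduction.** Let $J=[0,1]^k$, and call a function isotonic if it is nondecreasing in each variable. Given random elements $y_n$ of $L^2(J)$, we study the projection

$$\Pi y_n=\arg\min\Big\{\int_J(y_n-z)^2: z\text{ isotonic}\Big\}\tag{1}$$

near an interior point $t_0$, as $n\to\infty$. The main example is the regression model

$$Y_i=m(i/N)+\varepsilon_i,\qquad i\in\{1,\dots,N\}^k,\quad n=N^k,\tag{2}$$

with $m$ isotonic and $\{\varepsilon_i\}$ a stationary field. If $y_n$ is the step function formed by the data, then $\hat m=\Pi y_n$ is the isotonic least squares estimator; see [24].

For $k=1$, $\hat m$ is the derivative of a greatest convex minorant, and its limit theory begins with Prakasa Rao [22] and Brunk [6]. Anevski and Hössjer [2] gave a general scheme that covers dependent data. It yields

$$d_n^{-1}(\hat m(t_0)-m(t_0))\xrightarrow{\mathcal L}T(\tfrac12m'(t_0)s^2+v(s))'(0),\tag{3}$$

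where $T$ is the greatest convex minorant, $v$ is the scaling limit of the partial sums, and $d_n$ is determined by the self similarity of $v$.

For $k\ge2$, consistency goes back to [15], and risk bounds for independent errors are given in [8] and [13]. Limit distributions are known on a fixed countable ordered set [3] and in additive models [19, 23]. Han and Zhang [14] derived them for the block estimator, in which the upper and lower sets of the min-max formula for $\hat m$ are replaced by rectangles. They considered a limit theory for $\hat m$ itself hard to expect, because the class of upper sets is so large. We know of no published limit distribution for (1) with $k\ge2$ and a design that becomes dense.

We show that under long range dependence there is such a theory in every dimension. Suppose the mean of the errors over a cube of side $\ell$ has variance of order $\ell^{-\alpha}$, with $0<\alpha<2$, and that the normalized block sums converge and have enough bounded moments. If $m$ is continuously differentiable near $t_0$ and $\theta=\nabla m(t_0)$ has positive coordinates, then

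$$d_n^{-1}(\hat m(t_0)-m(t_0))\xrightarrow{\mathcal L}U_\theta(0),\tag{4}$$

with $d_n=N^{-\alpha/(2+\alpha)}$ up to a slowly varying factor. Here $u(s)=\theta\cdot s+U_\theta(s)$ is the only isotonic function on $\mathbb R^k$, with $U_\theta(s)=o(|s|)$, that minimizes

$$\frac12\int(u(s)-\theta\cdot s)^2\,ds-\xi(u)\tag{5}$$

under compactly supported changes, and $\xi$ is the scaling limit of the errors. For $k=1$ this is (3).

The law in (4) depends on the gradient, the memory parameter, the Hermite rank and the anisotropy of the errors, so there is no pivot to tabulate. We show that, when $\xi$ is ergodic and nondegenerate and $\nabla m$ is Lipschitz, both the law and the rate can be recovered from the fitted surface. This gives confidence intervals. Earlier intervals include those of [5], for $k=1$ and Brownian or fractional Brownian limits, and those of [9], for block estimators and independent errors.

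As in [2], the proof combines a local limit with a truncation result. For $k=1$, truncation rests on points where the minorant touches the process, and these split the problem into separate parts. For $k\ge2$ no such points are available, and we use two other arguments. The first is a deterministic bound on the error by a maximal function of the noise. It is proved by an iteration from large to small scales, a strategy familiar from homogenization [4]. The second is a uniqueness theorem for (5): the largest and smallest minimizers are stationary, and a discrepancy between them would have a volume effect that no boundary term can offset. This idea is borrowed from statistical mechanics [1, 17].

Section 2 contains the general results. They are applied to regression in Section 3, and to global errors and confidence intervals in Section 4. Section 5 treats rates and the role of the condition $\alpha<2$, and Section 6 lists what is not covered. The technical proofs are in the two appendices.

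**2. Limit distributions.** We write $|s|$ for the maximum norm, $Q_R(z)=\{s:|s-z|\le R\}$, $Q_R=Q_R(0)$, $B_0=(0,1]^k$ and $\mathbf 1=(1,\dots,1)$. A box is a product of bounded intervals, and an upper set is a set with an isotonic indicator. Constants $c,C$ may change from line to line. An isotonic function is differentiable almost everywhere [7]. By Helly's argument, a locally bounded sequence of isotonic functions has a subsequence that converges to an isotonic function at all continuity points of the latter.

For a box $B$, let $\mathcal M(B)$ be the set of isotonic functions $B\to[0,1]$. It is compact in $L^1(B)$. A *noise* is a linear functional $\xi$ on the span of all $g1_B$, $g\in\mathcal M(B)$, such that $g\mapsto\xi(g1_B)$ is continuous on each $\mathcal M(B)$. We write $\xi(B)=\xi(1_B)$ and

$$\|\xi\|_B=\sup_{g\in\mathcal M(B)}|\xi(g1_B)|.$$

These seminorms make the noises a Polish space. A locally integrable function $e$ is identified with the noise $f\mapsto\int ef$, and then $\|e\|_B$ is the supremum of $|\int_{A\cap B}e|$ over upper sets $A$. Since a box is a difference of two upper sets,

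$$\|\xi\|_B\le2\|\xi\|_{B'}\qquad\text{if }B\subset B'.\tag{6}$$

If $g,g'$ are isotonic on $B$ and within $K$ of a common constant, then

$$|\xi((g-g')1_B)|\le4K\|\xi\|_B.\tag{7}$$

Define the maximal function

$$M(\xi;z,r)=\sup_{R\ge r}R^{-k}\|\xi\|_{Q_R(z)},\qquad M(\xi)=M(\xi;0,1).$$

Now write $y_n=m+e_n$, with $m$ deterministic and $e_n=0$ outside $J$. Any bias is included in $e_n$. Given $d_n\to0$ and $t_n\to t_0$, put

$$\xi_n(s)=d_n^{-1}e_n(t_n+d_ns).\tag{8}$$

ASSUMPTION A1 (Convergence of the rescaled noise). There is a random noise $\xi$, stationary under all translations, such that $\xi_n\xrightarrow{\mathcal L}\xi$.

ASSUMPTION A2 (Drift). The function $m\in L^2(J)$ is isotonic and continuously differentiable near $t_0$, and all coordinates of $\theta=\nabla m(t_0)$ are positive.

ASSUMPTION A3 (Maximal inequality). $\sup_nE\,M(\xi_n)^2<\infty$.

Our first result provides the truncation. Here and below, $\Pi y$ denotes any isotonic version of the projection.

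PROPOSITION 1. *Let $m\in L^2(J)$ be isotonic. Suppose $m$ is Lipschitz, with partial derivatives in $[1/b,b]$, on a cube $Q_\rho(t)$ in the interior of $J$. There is $C_0=C_0(k,b,\rho)$ such that, for all $y\in L^2(J)$ and $0<r\le1$, with $M=M(y-m;t,r)$,*

$$|\Pi y(t)-m(t)|\le C_0(r+M),\tag{9}$$

$$\sup_{Q_R(t)}|\Pi y-m|\le C_0(R^{k+1}M)^{1/(k+2)}\qquad\text{if }r+C_0M\le R\le\rho/4.\tag{10}$$

We next give a meaning to (5). Let $O$ be an open box or $\mathbb R^k$, $\mu$ an isotonic function on $O$ and $\xi$ a noise. If $u,v$ are isotonic on $O$ and agree a.e. outside a compact subset, put

$$\Delta(u,v)=\frac12\int\big[(u-\mu)^2-(v-\mu)^2\big]-\xi(u-v).$$

We call $u$ a *subsolution* for $(\mu,\xi)$ if $\Delta(u,v)\le0$ for all such $v\le u$. It is a *supersolution* if this holds for all such $v\ge u$, and a *solution* if it is both. By convexity, $u$ is a subsolution exactly when

$$\int(u-\mu)w\le\xi(w)\tag{11}$$

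for all $w=u-v$ with $v\le u$ as above. For a supersolution the inequality is reversed, with $w=v-u\geq0$. The projection $\Pi y$ is a solution for $(m,y-m)$ on the interior of $J$.

When $O=\mathbb R^k$ and $\mu(s)=\theta\cdot s$, we call $u$ *tempered* if $u(s)-\mu(s)=o(|s|)$ as $|s|\to\infty$.

PROPOSITION 2. *Let $\mu(s)=\theta\cdot s$, where $\theta$ has positive coordinates. Let $\xi$ be a stationary noise with $E\,M(\xi)^2<\infty$, for which a tempered solution $u$ exists almost surely. Then $u$ is almost surely unique up to Lebesgue null sets, and each fixed point is almost surely a continuity point of $u$. The field $U_\theta=u-\mu$ is a measurable function of $\xi$ that commutes with translations, and*

$$E\,U_\theta(0)^2<\infty,\qquad E\,U_\theta(0)=E\,\xi(B_0).$$

THEOREM 1. *Suppose Assumptions A1–A3 hold. Then there is almost surely a unique tempered solution $\theta\cdot s+U_\theta(s)$ for $(\theta\cdot s,\xi)$, and*

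$$d_n^{-1}(\Pi y_n-m)(t_n+d_n\,\cdot)\xrightarrow{\mathcal L}U_\theta,$$

*both for finite-dimensional distributions and in $L^p_{\rm loc}(\mathbb R^k)$ for every $p<\infty$.*

PROOF. The pairs $(\xi_n,M(\xi_n))$ are tight. Passing to subsequences and using the Skorokhod representation, we may assume that, almost surely, $\xi_n\to\xi$ and $M^*=\sup_nM(\xi_n)<\infty$. Since $M$ is lower semicontinuous, $E\,M(\xi)^2<\infty$. Put

$$u_n(s)=d_n^{-1}(\Pi y_n(t_n+d_ns)-m(t_n)),\qquad\mu_n(s)=d_n^{-1}(m(t_n+d_ns)-m(t_n)).$$

Then $u_n$ is a solution for $(\mu_n,\xi_n)$, and $\mu_n(s)\to\theta\cdot s$ locally uniformly. Since $M(e_n;t_n,d_n)=d_nM(\xi_n)$, (10) gives

$$\sup_{Q_R}|u_n-\mu_n|\le C_0(R^{k+1}M^*)^{1/(k+2)},\qquad1+C_0M^*\le R\le\rho/(4d_n).$$

Thus every subsequence of $u_n$ has a further subsequence converging to a tempered isotonic function at its continuity points. By Lemma A.2 in Appendix A, the limit is a solution. Proposition 2 now applies and identifies all these limits with a single $u$. Hence $u_n\to u$ at the continuity points of $u$, locally boundedly. Both assertions follow. $\square$

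A random noise is *self similar* with index $H$ if $\xi^{(r)}(f)=r^{-H}\xi(f(\cdot/r))$ has the law of $\xi$ for every $r>0$.

THEOREM 2. *In the setting of Theorem 1, suppose $\xi$ is self similar with index $H<k$ and $P(\xi(B_0)=0)=0$. Then $U_\theta(0)$ has a Lebesgue density.*

NOTE 1. Without self similarity, $U_\theta(0)$ is still nondegenerate unless $\xi$ is a deterministic constant. Indeed, if $u=\mu+c$, then $u\pm\delta\psi$ is isotonic for smooth compactly supported $\psi\ge0$ and small $\delta$. By (11) and its reverse, $\xi(\psi)=c\int\psi$.

NOTE 2. For $k=1$, let $v$ be the primitive of $\xi$. The derivative of $T(\theta s^2/2+v(s))$ is a tempered solution, so the limit agrees with that of Theorem 2 in [2], for $p=2$. Continuity of this derivative at the origin requires a separate assumption in [2]. Here it follows from stationarity.

**3. Regression.** Consider (2), with $m:J\to\mathbb R$ isotonic and $\{\varepsilon_i\}_{i\in\mathbb Z^k}$ stationary with mean zero and finite variance. Put $y_n(t)=Y_{\lceil Nt\rceil}$, rounding coordinatewise. Averaging over grid cells preserves isotonicity and does not increase the distance to $y_n$. Therefore $\hat m=\Pi y_n$ is the step function whose values minimize the sum of squares over isotonic arrays.

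Define the block sums and their variance by

$$S_\ell(z)=\sum_{i\in\ell(z+B_0)}\varepsilon_i,\quad z\in\mathbb Z^k,\qquad\sigma_\ell^2=\operatorname{Var}S_\ell(0).$$

Throughout, $\sigma_\ell^2$ is regularly varying with index $2k-\alpha$, for some $\alpha>0$. Choose integers $\ell_n$ and define $d_n$ by

$$\ell_n^{k+1}/\sigma_{\ell_n}\sim N,\qquad d_n=\ell_n/N.\tag{12}$$

Then $\ell_n\to\infty$, and $d_n$ equals $N^{-\alpha/(2+\alpha)}$ times a slowly varying function.

3.1. *Isotonic regression.* The following condition involves only sums over cubes.

ASSUMPTION A4 (Block sums). We have $0<\alpha<2$, and the finite-dimensional distributions of $\{S_\ell(z)/\sigma_\ell\}_{z\in\mathbb Z^k}$ converge as $\ell\to\infty$. For some $q\ge2$ with $q>2/(2-\alpha)$, and all $\ell$,

$$E|S_\ell(0)|^q\le C\sigma_\ell^q.$$

By Lemma B.1 in Appendix B, the limit of the block sums extends to a centered stationary noise $\xi$, self similar with index $k-\alpha/2$.

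THEOREM 3. *In the model (2), suppose Assumptions A2 and A4 hold. Then the conclusion of Theorem 1 holds for every sequence $t_n\to t_0$. In particular,*

$$d_n^{-1}(\hat m(t_0)-m(t_0))\xrightarrow{\mathcal L}U_\theta(0),$$

*with convergence of the absolute moments of order less than $q$. The limit has mean zero, and it has a density if $P(\xi(B_0)=0)=0$.*

PROOF. Write $e_n=(m_n-m)+\varepsilon_{\lceil N\cdot\rceil}$ on $J$, where $m_n(t)=m(\lceil Nt\rceil/N)$. Near $t_0$ we have $|m_n-m|\le C/N$. Telescoping along lines parallel to $\mathbf 1$ gives $\int_J|m_n-m|\le C/N$. Hence the first term contributes $O(1/\ell_n)$ to $M(\xi_n)$ and is negligible.

For the second term, Lemma B.1, (6) and (12) give $\xi_n\xrightarrow{\mathcal L}\xi$ and $\sup_nE\,M(\xi_n)^q<\infty$. So Theorem 1 applies, and Theorem 2 gives the density. Finally, (9) with $r=d_n$ gives

$$E|\hat m(t)-m(t)|^q\le Cd_n^q,\tag{13}$$

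uniformly for $t$ near $t_0$. This implies the convergence of moments. $\square$

Now let $\varepsilon_i=g(X_i)$, where $\{X_i\}$ is a stationary standard Gaussian field with covariance function $\gamma$, and $g$ is centered with Hermite rank $r$. Let $l$ be slowly varying and $D>0$. We consider two cases.

(i) *Spatial long memory.* For a positive continuous function $a$,

$$\gamma(i)\sim|i|^{-D}l(|i|)\,a(i/|i|)\quad\text{as }|i|\to\infty,\qquad\alpha=rD<k.\tag{14}$$

(ii) *Panels.* Here $k=2$, and the rows are independent copies of a sequence with covariance asymptotic to $j^{-D}l(j)$, where $rD<1$. In this case $\alpha=1+rD$.

COROLLARY 1. *Suppose Assumption A2 holds, and that the errors are as in (i) with $\alpha<2$, or as in (ii). Suppose $E|g(X_0)|^q<\infty$ for some $q\ge2$ with $q>2/(2-\alpha)$. Then Assumption A4 and Theorem 3 hold, $\xi$ is ergodic and $P(\xi(B_0)=0)=0$. In case (i), $\xi$ is a Hermite noise of order $r$. In case (ii) it is Gaussian, white in one coordinate and fractional in the other.*

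PROOF. In both cases $\sigma_\ell^2\sim c\,\ell^{2k-\alpha}l(\ell)^r$. This is also the order of $\sum_{i,j\in\ell B_0}|\gamma(i-j)|^r$, so the moment bound follows from Lemma B.2.

In case (i) we use the theorem of Dobrushin and Major [10]. It states that, under (14), the normalized block sums converge jointly to Wiener–Itô integrals of order $r$ with respect to a Gaussian random spectral measure, whose control measure $G_0$ is locally finite and satisfies $G_0(tA)=t^DG_0(A)$. Such a $G_0$ has no atoms. Translation by $z$ multiplies the kernel of an integral of order $j$ by $e^{\mathrm iz\cdot(\lambda_1+\dots+\lambda_j)}$, and $\lambda_1+\dots+\lambda_j\ne0$ a.e. Hence invariant variables are constant, and $\xi$ is ergodic. A nonzero multiple Wiener–Itô integral has a density [26], so $\xi(B_0)\neq0$ almost surely.

In case (ii), $q>2$ and the block sums are sums of independent row sums. Lyapunov's theorem gives the stated Gaussian limit. Its covariances tend to zero, so it is ergodic. $\square$

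For $k=2$, the condition $\alpha<2$ is no restriction on (14).

3.2. *Isotonic regression after kernel smoothing.* Smoothing before projecting was studied for $k=1$ in [18] and [2]. It removes the restriction on $\alpha$. Let $\kappa$ be a continuous, symmetric, compactly supported density on $\mathbb R^k$. Extend $y_n$ by zero outside $J$, and put

$$\tilde y_n(t)=\int\kappa(s)\,y_n(t-d_ns)\,ds,\qquad t\in J.$$

THEOREM 4. *Suppose Assumption A2 holds. Let the errors have positive finite variance and be either independent, so that $\alpha=k$, or as in (14) with any $\alpha<k$. Let $\xi$ be white noise or the Hermite noise, respectively. Then*

$$d_n^{-1}(\Pi\tilde y_n(t_0)-m(t_0))\xrightarrow{\mathcal L}U_\theta(0),$$

*where $U_\theta$ is formed from the noise $\xi*\kappa$. The limit is centered and nondegenerate.*

PROOF. Put $\zeta_n(s)=d_n^{-1}\varepsilon_{\lceil Nt_0+\ell_ns\rceil}$ on $\mathbb R^k$. The absolute covariances over a cube of side $\ell$ sum to $O(\sigma_\ell^2)$. Hence

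$$E\,\zeta_n(f)^2\le C\|f\|_\infty^2\tag{15}$$

for $f$ supported in a cube of fixed size. The normalized block sums converge, by the central limit theorem or by [10]. Uniform approximation by step functions then gives $\zeta_n(f)\xrightarrow{\mathcal L}\xi(f)$, jointly for finitely many continuous $f$ of compact support.

By (15), $\zeta_n*\kappa$ is bounded in probability in $L^2(B)$. By the Arzelà–Ascoli theorem, bounded subsets of $L^2(B)$ are relatively compact for $\|\cdot\|_B$. Therefore $\zeta_n*\kappa\xrightarrow{\mathcal L}\xi*\kappa$. The bias $E\tilde y_n-m$ is $o(d_n)$ uniformly near $t_0$, so Assumption A1 holds.

The variables $\int_{z+B_0}|\zeta_n*\kappa|$, $z\in\mathbb Z^k$, are stationary with bounded second moments. Wiener's maximal ergodic inequality [16] bounds the supremum of their averages over centered cubes in $L^2$. This controls the part $R\le c/d_n$ of the supremum in $M(\xi_n)$. The remaining part is at most $Cd_n^{-1}\int_J|\tilde y_n-m|$. It is bounded in $L^2$ by (15) and because the bias has integral $O(d_n)$, $m1_J$ being of bounded variation. Thus Assumption A3 holds, and Theorem 1 and Note 1 apply. $\square$

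**4. Global error and confidence intervals.** We return to the unsmoothed estimator and write $Z_n=d_n^{-1}(\hat m-m)$. The mean of $f$ over $Q$ is denoted by $\langle f\rangle_Q$.

ASSUMPTION A5 (Ergodicity). The noise $\xi$ of Theorem 3 is ergodic, and $P(\xi(B_0)=0)=0$.

This holds in both cases of Corollary 1.

THEOREM 5. *Suppose Assumptions A4 and A5 hold. Let $\varphi$ be continuous, with $|\varphi(x)|\le C(1+|x|^p)$ for some $p<q$, and put $\Phi(t)=E\varphi(U_{\nabla m(t)}(0))$.*

(i) *If Assumption A2 holds at every point of a closed box $B$ in the interior of $J$, then $\int_B\varphi(Z_n)\to\int_B\Phi$ in $L^1$.*

(ii) *If Assumption A2 holds, $t_n\to t_0$, $w_n\to0$ and $w_n/d_n\to\infty$, then $\langle\varphi(Z_n)\rangle_{Q_{w_n}(t_n)}\to\Phi(t_0)$ in $L^1$.*

PROOF. For fixed $K$, put $V_n(t)=\langle\varphi(Z_n)\rangle_{Q_{Kd_n}(t)}$. By (13), replacing $\varphi(Z_n)$ by $V_n$ changes the quantities in (i) and (ii) by $O(Kd_n)$ and $O(Kd_n/w_n)$ in $L^1$. If $t_n'\to t$, then Theorem 3 and uniform integrability give

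$$E|V_n(t_n')-\Phi(t)|\to E\big|\langle\varphi(U_{\nabla m(t)})\rangle_{Q_K}-\Phi(t)\big|.$$

The field $U_{\nabla m(t)}$ is ergodic by Proposition 2, so the right-hand side tends to zero as $K\to\infty$. Since the sequence $t_n'$ is arbitrary, (ii) follows. Dominated convergence in $t$ gives (i). $\square$

With $\varphi(x)=|x|^p$, part (i) gives the exact first order behavior of the $L^p$ error on $B$. Part (ii) says that the errors near $t_0$ form a large sample from the limit law. They can be observed approximately by subtracting a moving average from $\hat m$, in the spirit of the sampling window method [12]. For $w>0$, put

$$r_w(t)=\hat m(t)-\langle\hat m\rangle_{Q_w(t)},\qquad A(w)=\langle|r_w|\rangle_{Q_w(t_0)}.$$

Let $\hat w$ be the largest number of the form $2^{-j}\le1/\log n$ such that $A(\hat w)\ge\hat w^{3/2}$, or $1/N$ if there is none. For $0<\beta<1$, let $\hat c$ be the $(1-\beta)$-quantile of $|r_{\hat w}(t)|$, with $t$ uniformly distributed on $Q_{\hat w}(t_0)$. This construction uses only $\hat m$, $n$ and $\beta$.

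THEOREM 6. *Suppose Assumptions A2, A4 and A5 hold, and that $\nabla m$ is Lipschitz near $t_0$. Then*

$$P\big(|\hat m(t_0)-m(t_0)|\le\hat c\big)\to1-\beta.$$

PROOF. By Taylor's formula, for small $w$ and $t\in Q_w(t_0)$,

$$r_w(t)=d_nZ_n(t)-d_n\langle Z_n\rangle_{Q_w(t)}+O(w^2),\tag{16}$$

with a deterministic remainder.

First take a deterministic $w_n$ of order $d_n^{2/3}$, so that $w_n^2=o(d_n)$. Since $E\,U_\theta(0)=0$, Theorem 5(ii) shows that $E|\langle Z_n\rangle_{Q_{w_n}(t)}|\to0$, uniformly for $t\in Q_{w_n}(t_0)$. A second application of Theorem 5(ii) then gives two limits in probability. First,

$$A(w_n)/d_n\to E|U_\theta(0)|>0.\tag{17}$$

Second, the distribution function of $|r_{w_n}|/d_n$ on $Q_{w_n}(t_0)$ converges to the distribution function $G$ of $|U_\theta(0)|$. This convergence is uniform, because $G$ is continuous by Theorem 3.

By (17), there is $c>0$ with $P(\hat w\ge cd_n^{2/3})\to1$. For $w\le1/\log n$ and $n$ large, the remainder in (16) is at most $w^{3/2}/2$. Markov's inequality and (13) therefore give

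$$P(\hat w\ge Kd_n^{2/3})\le o(1)+\sum_{w=2^{-j}\ge Kd_n^{2/3}}Cd_nw^{-3/2}\le o(1)+CK^{-3/2}.$$

So, with probability arbitrarily close to one, $\hat w$ equals one of finitely many deterministic sequences of order $d_n^{2/3}$. It follows that $G(\hat c/d_n)\to1-\beta$ in probability. Since $G(|Z_n(t_0)|)$ converges in law to the uniform distribution, the theorem follows. $\square$

**5. Rates of convergence.** Relation (12) equates the increase of $m$ across a cube of side $\ell_n/N$ with the standard deviation of the mean error over that cube. It extends formula (70) of [2], for $p=2$. Table 1 lists the resulting rates, without slowly varying factors.

TABLE 1
*Rates in terms of the sample size $n=N^k$*

| Result | Errors | $\alpha$ | $d_n$ |
|---|---|---|---|
| Corollary 1(i) | spatial long memory, $rD<\min(k,2)$ | $rD$ | $n^{-rD/(k(2+rD))}$ |
| Corollary 1(ii) | panel, $k=2$ | $1+rD$ | $n^{-(1+rD)/(6+2rD)}$ |
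| Theorem 4 | smoothed, $rD<k$ | $rD$ | $n^{-rD/(k(2+rD))}$ |
| Theorem 4 | smoothed, independent | $k$ | $n^{-1/(k+2)}$ |

Fix $b>k$ and a cube $Q_\rho(t_0)$ in the interior of $J$. Let $\mathcal F$ consist of the isotonic $m$ with $|m|\le b$ that are Lipschitz on $Q_\rho(t_0)$ with partial derivatives in $[1/b,b]$.

PROPOSITION 3. *Under Assumption A4, $\sup_{\mathcal F}E(\hat m(t_0)-m(t_0))^2\le Cd_n^2$. Suppose also that $\sigma_\ell^2$ is of order $\ell^{2k-\alpha}$ and that the errors are Gaussian, with spectral density $f(\lambda)\ge c|\lambda|^{\alpha-k}$ on $[-\pi,\pi]^k$. Then every estimator of $m(t_0)$ has maximal quadratic risk over $\mathcal F$ at least $cd_n^2$, for large $n$.*

PROOF. The proof of (13) is uniform over $\mathcal F$. For the lower bound, take $m_0(t)=\mathbf 1\cdot t$ and $m_1=m_0+\delta d_n\psi((\cdot-t_0)/d_n)$, where $\psi$ is smooth with compact support and $\psi(0)=1$. For small $\delta$, both lie in $\mathcal F$.

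Let $h$ be their difference on the grid. Summation by parts bounds its Fourier transform by $|\hat h(\lambda)|\le Cd_n\ell_n^k(1+\ell_n|\lambda|)^{-k}$. By Parseval's identity and the Cauchy–Schwarz inequality, the Kullback–Leibler divergence between the two models is at most

$$C\int|\hat h|^2/f\le Cd_n^2\ell_n^\alpha=O(1).$$

Le Cam's two point inequality completes the proof. $\square$

The restriction on $\alpha$ is intrinsic to the scheme. A cube of side $\ell$ contains at least $c\ell^{k-1}$ sites with a common coordinate sum. The cells of any subset of these sites, together with all cells of larger coordinate sum, form an upper set. Hence $2\|\varepsilon_{\lceil\cdot\rceil}\|_{\ell B_0}$ is at least the sum of $|\varepsilon_i|$ over these sites. By the Paley–Zygmund inequality, this sum exceeds $c\ell^{k-1}$ with probability bounded away from zero. If $\alpha>2$, then $\ell^{k-1}/\sigma_\ell\to\infty$, and Assumption A1 fails for the unsmoothed data.

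**6. Concluding remarks.** We make no claim about the limit law of the unsmoothed estimator when $\alpha\ge2$. This range includes independent errors for all $k\ge2$, where the upper sets are not a Donsker class [11], and the part $2\le\alpha<k$ of the long range dependent regime.

Anevski and Hössjer [2] also treat points where the derivative vanishes or is infinite. Our uniqueness proof uses the translation invariance of a linear drift, and does not cover such points. Nor does it cover regression functions that are constant in some coordinates.

The coverage in Theorem 6 is for a fixed $m$ and a fixed error law. We have not obtained uniform coverage or a rate for the coverage error.

## APPENDIX A: PROOFS OF RESULTS IN SECTION 2

Statements about supersolutions follow from those about subsolutions on replacing $u(s)$ by $-u(-s)$, and likewise for $\mu$ and $\xi$.

We repeatedly use the following observation. Let $Q\subset O$ be a closed cube, and let $g$ be isotonic on $Q$ with $g\ge u$ on $\partial Q$. The function equal to $u\wedge g$ on $Q$ and to $u$ elsewhere is nondecreasing along each coordinate line, and so is isotonic. Thus, for a subsolution $u$,

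$$\text{(11) holds with }w=(u-g)_+1_Q.\tag{18}$$

LEMMA A.1. *Let $u$ be a solution for $(\mu,\xi)$ on $O\supset Q_{2R_1}$. Suppose $\mu$ is Lipschitz on $Q_{2R_1}$ with partial derivatives in $[1/b,b]$, and put $\eta=1/(4b)$. Suppose*

$$\sup_{Q_R}|u-\mu|\le\eta R\tag{19}$$

*for $R_1\le R\le2R_1$. There are $C,C_1$, depending only on $k$ and $b$, such that, with $M=M(\xi;0,r)$,*

$$\sup_{Q_R}|u-\mu|\le C(R^{k+1}M)^{1/(k+2)}\le\eta R,\qquad r+C_1M\le R\le R_1.$$

PROOF. It suffices to prove the conclusion at $R$ when (19) holds at $2R$, and to iterate. The function

$$g(s)=\mu(s)+4\eta(|s|-3R/2)_+$$

is isotonic on $Q_{2R}$, and $g=\mu+2\eta R\ge u$ on its boundary. Put $w=(u\vee g-g)1_{Q_{2R}}$. Both $u\vee g$ and $g$ are within $CR$ of $\mu(0)$. By (18) and (7),

$$\int w^2\le\int(u-\mu)w\le\xi(w)\le CR\|\xi\|_{Q_{2R}}\le CR^{k+1}M.$$

Suppose $u(s)-\mu(s)=h>0$ at some $s\in Q_R$. Then $h\le2\eta R$, so the cube $s+[0,h/(2kb)]^k$ lies in $Q_{3R/2}$. Monotonicity of $u$ gives $w\ge h/2$ on this cube. Hence $h^{k+2}\le CR^{k+1}M$.

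The bound on $\mu-u$ is symmetric. The last inequality of the lemma holds if $C_1$ is large enough. $\square$

PROOF OF PROPOSITION 1. Put $u=\Pi y$ and $e=y-m$. For every upper set $A$ of $J$ we have $\int_A(y-u)\le0$, because $u+\delta1_A$ is isotonic. Equality holds for $A=\{u>a\}$. Indeed, $u\pm\delta\chi(u)$ is isotonic for Lipschitz $\chi$ and small $\delta$, and such $\chi$ approximate $1_{(a,\infty)}$.

Apply this to $A=\{u>a\}$ and $A'=A\cap\{m>a\}$. We get $\int_{A\setminus A'}(y-u)\ge0$, and therefore

$$\int_{A\setminus A'}(a-m)\le\int_{A\setminus A'}e\le2\|e\|_J\le CM.$$

Suppose $u(s)>m(s)+h$ at some $s\in Q_{\rho/2}(t)$, with $h>0$, and take $a=m(s)+h$. The cube with lowest corner $s$ and side $\min(\rho/2,h/(2kb))$ lies in $A\setminus A'$, and $a-m\ge h/2$ on it. Together with the symmetric argument, this gives

$$\sup_{Q_{\rho/2}(t)}|u-m|\le C(M^{1/(k+1)}+M).\tag{20}$$

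Choose $C_2\ge C_1$ large. If $r+C_2M\le\rho/4$, then (20) implies (19), centered at $t$, with $R_1=\rho/4$. Lemma A.1 gives (10), and $R=r+C_2M$ gives (9). Otherwise (10) is vacuous for $C_0\geq C_2$, and $r+M\ge c$, so that (9) follows from (20). $\square$

Isotonic functions need not converge uniformly, so a competitor for a limit is not directly a competitor for the approximations. A small translation repairs this.

LEMMA A.2. *Let $u_n$ be subsolutions for $(\mu_n,\xi_n)$ on domains that eventually contain every cube. Suppose $\mu_n\to\mu$ locally uniformly, $\xi_n\to\xi$, and $u_n\to u$ at the continuity points of an isotonic $u$. Then $u$ is a subsolution for $(\mu,\xi)$.*

PROOF. Let $v\le u$ be isotonic and equal to $u$ a.e. outside $Q_{R-2}$. For $0<\delta<1$, put $v_\delta=v(\cdot+\delta\mathbf 1)+\delta$.

There are finitely many continuity points of $u$ such that each $s\in\partial Q_R$ satisfies $s\le z\le s+\delta\mathbf 1/2$ for one of them, $z$. For large $n$ and all $s\in\partial Q_R$,

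$$u_n(s)\le u_n(z)\le u(z)+\delta\le v_\delta(s).$$

By (18), $\int(u_n-\mu_n)w_n\le\xi_n(w_n)$ for $w_n=(u_n\vee v_\delta-v_\delta)1_{Q_R}$. Let $n\to\infty$ and then $\delta\to0$. The isotonic functions involved are uniformly bounded on $Q_R$ and converge in $L^1(Q_R)$. Hence (11) holds for $w=u-v$. $\square$

From now on, $\mu(s)=\theta\cdot s$ with coordinates of $\theta$ in $[1/b,b]$, $\xi$ is stationary with $E\,M(\xi)^2<\infty$, and $M_z=M(\xi;z,1)$. The next lemma extends (11) from compactly supported to stationary perturbations.

LEMMA A.3. *Let $u'\le u$ be tempered random isotonic functions. Suppose $(\xi,u-\mu,u'-\mu)$ is stationary, and $|u-\mu|+|u'-\mu|\le C(1+M_z)$ on $Q_1(z)$ for all $z$. Put $w=u-u'$. If $u$ is a subsolution, then*

$$E\int_{B_0}(u-\mu)w\le E\,\xi(w1_{B_0}).$$

*If $u'$ is a supersolution, then $E\int_{B_0}(u'-\mu)w\ge E\,\xi(w1_{B_0})$.*

PROOF. Fix a small $\delta>0$. Almost surely, for all large integers $R$, both $u$ and $u'$ are within $\delta R$ of $\mu$ on $Q_R$. Put

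$$g(s)=u'(s)\vee\big(\mu(s)+\delta R-(R-|s|)/b\big).$$

This function is isotonic. It is at least $u$ on $\partial Q_R$, and it equals $u'$ on $Q_{(1-2b\delta)R}$. Let $w'=u-u\wedge g$. For $z\in\mathbb Z^k$, define

$$I_z=\int_{z+B_0}(u-\mu)w-\xi(w1_{z+B_0}),$$

and let $I_z'$ be the same expression with $w'$ in place of $w$. The function $u\wedge g$ is isotonic and lies between $u'$ and $u$. Hence, by (6) and (7),

$$|I_z|+|I_z'|\le C(1+M_z)^2.$$

By (18), the sum of $I_z'$ over the unit cubes of $Q_R$ is at most zero. Also $I_z=I_z'$ outside a deterministic set $\Lambda_R$ of indices near the boundary, which for large $R$ has at most $C\delta R^k$ elements. Therefore

$$(2R)^{-k}\sum_{z+B_0\subset Q_R}I_z\le CR^{-k}\sum_{z\in\Lambda_R}(1+M_z)^2.$$

By the multiparameter ergodic theorem [16], the left-hand side converges almost surely to a variable with mean $EI_0$. The right-hand side has mean at most $C\delta$. Fatou's lemma gives $EI_0\le C\delta$, and $\delta$ is arbitrary. The second assertion is symmetric. $\square$

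PROOF OF PROPOSITION 2. A tempered solution satisfies (19) around any center $z$ for all large $R$. By Lemma A.1,

$$\sup_{Q_R(z)}|u-\mu|\le C(R^{k+1}M_z)^{1/(k+2)}\le\eta R,\qquad R\ge1+C_1M_z.\tag{21}$$

Let $u^+$ and $u^-$ be the pointwise supremum and infimum of all tempered solutions, including all their isotonic versions. They are isotonic and satisfy (21), so they are tempered.

By (21), Helly's argument and Lemma A.2, $u^+(s)$ and $-u^-(s)$ are upper semicontinuous functions of $\xi$ on each set $\{M(\xi)\le K\}$, with the value $-\infty$ if there is no solution. Hence they are measurable. If $u$ is a tempered solution for $\xi$, then $u(\cdot+z)-\theta\cdot z$ is one for the translated noise. Thus $u^\pm-\mu$ commute with translations, and $(\xi,u^+-\mu,u^--\mu)$ is stationary.

We claim that $u^+$ is a subsolution. Note that $\Delta$ is additive along a chain of functions, and that $\Delta(u\vee v,v)=\Delta(u,u\wedge v)$. Let $u_1,u_2$ be subsolutions and $v\le u_1\vee u_2$ a competitor. With $v'=v\vee u_2$,

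$$\Delta(u_1\vee u_2,v)=\Delta(u_1\vee v',v')+\Delta(u_2\vee v,v)=\Delta(u_1,u_1\wedge v')+\Delta(u_2,u_2\wedge v)\le0.$$

So finite maxima of subsolutions are subsolutions. A sequence of such maxima converges to $u^+$ at all rational points, and hence at its continuity points. Lemma A.2 proves the claim. In the same way, $u^-$ is a supersolution.

Apply both parts of Lemma A.3 with $u=u^+$ and $u'=u^-$, and subtract. The noise terms cancel, leaving

$$E\int_{B_0}(u^+-u^-)^2\le0.$$

Thus $u^+=u^-$ a.e. By stationarity, $u^+(s)=u^-(s)$ almost surely for each fixed $s$. This proves uniqueness and continuity at $s$.

The second moment is finite by (21). Finally, apply Lemma A.3 to the pairs $(u,u-1)$ and $(u+1,u)$ to get $E\,U_\theta(0)=E\,\xi(B_0)$. $\square$

PROOF OF THEOREM 2. The solution $u$ is differentiable a.e. By stationarity it is almost surely differentiable at $0$, with gradient $\Gamma$, say. Let $\Omega_0$ be the event that all coordinates of $\Gamma$ are positive. We first show that $P(\Omega_0)=0$.

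Let $\psi\ge0$ be smooth, with support inside a cube $Q$. Put

$$u_r(s)=(u(rs)-u(0))/r,\qquad\delta_r=\sup_{s\in Q}|u_r(s)-\Gamma\cdot s|,$$

so that $\delta_r\to0$ as $r\to0$. On $\Omega_0$ there is a random $a>0$ such that $\Gamma\cdot s\pm a\psi$ is isotonic. The function $g_r=\Gamma\cdot s+\delta_r-a\psi$ is at least $u_r$ on $\partial Q$. With $w_r=(u_r\vee g_r-g_r)1_Q$, (18) gives, after a change of scale,

$$\xi^{(r)}(w_r)\ge r^{k-H}\int U_\theta(rs)w_r(s)\,ds\to0.$$

The isotonic functions $u_r\vee g_r$ and $g_r$ converge uniformly on $Q$ to $\Gamma\cdot s$ and $\Gamma\cdot s-a\psi$. The modulus of continuity of $\xi^{(r)}$ on $\mathcal M(Q)$ has a law that does not depend on $r$. Hence $\xi^{(r)}(w_r)-a\xi^{(r)}(\psi)\to0$ in probability on $\Omega_0$.

Combining this with the symmetric argument, we find that $\xi^{(r)}(\psi)\to0$ in probability on $\Omega_0$. Self similarity then gives $P(\Omega_0)\le P(\xi(\psi)=0)$. Let $\psi$ run through mollifications of $1_{B_0}$, so that $\xi(\psi)\to\xi(B_0)$. It follows that $P(\Omega_0)\le P(\xi(B_0)=0)=0$.

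Since $\theta$ has positive coordinates, $\nabla U_\theta=\nabla u-\theta$ is almost surely nonzero a.e. Theorem 1 of [25] states that if a function of one variable is differentiable on a set and maps it to a null set, then its derivative vanishes a.e. on that set. Applied along coordinate lines, this shows that $\nabla U_\theta=0$ a.e. on $U_\theta^{-1}(F)$, for every null Borel set $F$. So $U_\theta^{-1}(F)$ is almost surely null. By stationarity, $P(U_\theta(0)\in F)=0$. $\square$

## APPENDIX B: BOUNDS ON PARTIAL SUMS OVER UPPER SETS

Put $e(x)=\varepsilon_{\lceil x\rceil}$ for $x\in\mathbb R^k$. For arbitrary points $x_\ell$, let

$$\zeta_\ell(s)=\ell^k\sigma_\ell^{-1}e(x_\ell+\ell s).$$

LEMMA B.1. *Under Assumption A4, $E\,M(\zeta_\ell)^q$ is bounded for large $\ell$, uniformly in $x_\ell$, and $\zeta_\ell\xrightarrow{\mathcal L}\xi$. The limit is centered, stationary and self similar with index $H=k-\alpha/2$, and its law does not depend on the $x_\ell$.*

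PROOF. Let $K=(0,2^a]^k$. For $0\le j\le a$, let $e^{(j)}$ be obtained by averaging $e$ over the dyadic cubes of side $2^j$, so that $e^{(0)}=e$. For an upper set $A$, a cube of side $2^{j+1}$ contributes to $\int_{A\cap K}(e^{(j)}-e^{(j+1)})$ only if it meets both $A$ and its complement. Its contribution is at most twice the sum of the absolute block sums of its $2^k$ children.

Arrange these cubes in chains parallel to $\mathbf 1$. There are at most $k2^{(a-j)(k-1)}$ chains, each with at most $2^{a-j}$ cubes. Every point of a cube lies below every point of the next one in its chain. So at most one cube in each chain contributes.

Bound the maximum over a chain by the $q$th root of the sum of $q$th powers, and sum over the chains. This gives

$$\big(E\|e^{(j)}-e^{(j+1)}\|_K^q\big)^{1/q}\le C2^{(a-j)(k-1+1/q)}\sigma_{2^j}\le C2^{-\nu(a-j)}\sigma_{2^a}\tag{22}$$

for some $\nu>0$ and all large $a$. The second inequality follows from Potter's bounds, because $H>k-1+1/q$. This is where $\alpha<2$ is used.

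Summing over $j$ and adding $\|e^{(a)}\|_K=|S_{2^a}(0)|$, we get $E\|e\|_K^q\le C\sigma_{2^a}^q$. Any cube of side $\lambda\ge1$ lies in an integer translate of such a $K$ with $2^a\le4\lambda$. By (6) and Potter's bounds, for any $H'\in(H,k)$,

$$\big(E\|\zeta_\ell\|_{Q_R}^q\big)^{1/q}\le CR^{H'},\qquad R\ge1.$$

Summing $R^{H'-k}$ over dyadic $R$ gives the bound on $M(\zeta_\ell)$.

Next, by (22), replacing $e$ by $e^{(a-i)}$ changes $\zeta_\ell$ on a fixed cube by a noise whose norm is $O(2^{-\nu i})$ in $L^q$. For fixed $i$, the resulting step function is uniformly bounded in probability. Bounded sets of functions are relatively compact for $\|\cdot\|_B$, so $\{\zeta_\ell\}$ is tight.

Tightness implies equicontinuity on each $\mathcal M(B)$. Moving the faces of a box by $o(1)$ therefore changes its value under $\zeta_\ell$ by $o_P(1)$. Assumption A4, with $\lfloor\ell/j\rfloor$ in place of $\ell$, then determines the joint law of any limit point on the cubes $j^{-1}(z+B_0)$, for every $j$. Isotonic step functions are dense in $\mathcal M(B)$, so the limit is unique and does not depend on the $x_\ell$.

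Replacing $x_\ell$ by $x_\ell+\ell z$ proves stationarity. Replacing $\ell$ by $\lfloor r\ell\rfloor$ and using regular variation proves self similarity. The limit is centered by uniform integrability. $\square$

The use of Meyer's inequalities in the last lemma follows Nourdin and Nualart [20].

LEMMA B.2. *Let $\{X_i\}$ be a stationary standard Gaussian field with covariance function $\gamma$. Let $g$ be centered with Hermite rank $r$ and $E|g(X_0)|^q<\infty$, where $q\ge2$. Then, for all finite $A\subset\mathbb Z^k$,*

$$E\Big|\sum_{i\in A}g(X_i)\Big|^q\le C\Big(\sum_{i,j\in A}|\gamma(i-j)|^r\Big)^{q/2}.$$

PROOF. Write $X_i=W(h_i)$, with $W$ isonormal. Let $\mathsf D$ be the Malliavin derivative and $\mathsf L$ the Ornstein–Uhlenbeck generator. If $F\in L^q$ has no chaos components of order less than $r$, then $F$ and $\mathsf D^r(-\mathsf L)^{-r/2}F$ have comparable $L^q$ norms. This is Meyer's inequality combined with the $L^q$ Poincaré inequality; see Section 1.5 of [21].

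For $F=g(X_i)$, the second variable has the form $\tilde g(X_i)h_i^{\otimes r}$. Hence $E|\tilde g(X_0)|^q<\infty$. For $F=\sum_{i\in A}g(X_i)$, we obtain

$$E|F|^q\le C\,E\Big|\sum_{i,j\in A}\tilde g(X_i)\tilde g(X_j)\gamma(i-j)^r\Big|^{q/2}.$$

The inequalities of Minkowski and Cauchy–Schwarz complete the proof. $\square$
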